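# Proximal Matching Needs Exponentially Many Images: A Sharp Threshold and the Few-Shot Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal matching (PM) is a training loss whose population minimizer tends to the proximal map of the negative log-prior as the bandwidth vanishes. For this reason it has been proposed for adapting plug-and-play denoisers from a few images. We ask what PM learns when the images are few and their dimension $d$ is large. For smooth non-Gaussian product priors, we prove that even with unlimited noise draws, PM can recover the proximal map if and only if it has at least $e^{\alpha_\star d-o(d)}$ images. The constant $\alpha_\star>0$ is an explicit relative entropy. With subexponentially many training pairs, PM learns the posterior mean at every bandwidth, and we give a nonasymptotic version of this fact for dependent coordinates. With few images, unlimited noise and vanishing bandwidth, PM learns a third denoiser, given by one Jordan–Kinderlehrer–Otto step of the heat equation. The obstruction comes from the loss: a coordinatewise version of PM is consistent from one image.

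## 1 Introduction

Plug-and-play proximal gradient descent (PnP-PGD) uses a trained denoiser in place of the proximal map of a regularizer. Training by mean squared error (MSE) gives the posterior mean, while the proximal map of the negative log-prior is the posterior mode. Fang, Buchanan and Sulam (2024) introduced proximal matching to learn the mode, and proved that it does so at the population level as its bandwidth tends to zero. The loss has since been used for diffusion models (Fang et al., 2025) and equivariant denoisers (Savir et al., 2026).

Xu, Li and Tang (2026) bound the stationarity error of PnP-PGD by the *proximal mismatch* between the deployed denoiser and the target proximal map. To reduce this mismatch, they fine-tune with PM on 1 to 50 images of dimension $3\cdot128^2$, each corrupted repeatedly with noise. Their justification is the population result, which takes the number of images to infinity at fixed dimension. Few-shot adaptation is the opposite regime. Which denoiser does PM learn there, and how many images does it need to learn the proximal map?

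We answer both questions, treating the number of clean images, the number of noise draws and the bandwidth as separate parameters. The PM objective averages terms that are exponentially small in $d$. At small bandwidth, its expectation is dominated by atypical images, which a small sample does not contain. Additional noise draws cannot replace them.

This mechanism is familiar from random energy models (Derrida, 1985; Capocaccia et al., 1987) and importance sampling (Chatterjee and Diaconis, 2018). The closest statistical work is that of Biroli and Mézard (2024) on kernel density estimates and of Zavatone-Veth and Pehlevan (2024) on kernel smoothing. Those papers evaluate a kernel estimator at a test point. Here the kernel sum is optimized over denoisers, and the main task is to identify the optimizer. PM is also an instance of correntropy and modal regression (Chen and Príncipe, 2012; Feng et al., 2020). Table 1 summarizes the comparison.

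| Work | Object | Regime | Conclusion |
|---|---|---|---|
| Feng et al. (2020) | Modal regression | Scalar response | Consistency and rates |
| Biroli and Mézard (2024) | Kernel density estimate | $e^{\alpha d}$ samples | Transitions in the bandwidth |
| Fang et al. (2024); Xu et al. (2026) | PM minimizer | Population loss | Tends to the proximal map |
| This paper | PM minimizer | Empirical loss, large $d$ | Sharp threshold and few-shot limits |

*Table 1: Related analyses of kernel objectives.*

The paper makes three contributions.

- **Collapse to the posterior mean.** For targets with a Lipschitz proximal map, we bound the distance from the PM solution to the MSE solution. The bound holds for all bandwidths at once and has no explicit dependence on $d$.
- **A sharp sample threshold.** For product priors, possibly with nonconvex regularizers, we find the exact exponential number of images needed for consistency.
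- **The few-shot target.** We identify what PM learns from few images and unlimited noise, and prove a sharp bound showing that its regularizer is too weak. We also show that a coordinatewise loss removes the error.

## 2 Background and Problem Setup

**Target denoisers.** Let $X$ have density $p_{\rm tar}$ on $\mathbb R^d$, and let $Y=X+\sigma\delta$ with independent $\delta\sim\mathcal N(0,I)$. Put
$$
R_\star=-\sigma^2\log p_{\rm tar},\qquad \mathsf D_\star=\operatorname{prox}_{R_\star},\qquad \mathsf D_{\rm mse}(y)=\mathbb E[X\mid Y=y].
$$

**Adaptation loss.** Draw independent images $x_1,\dots,x_n\sim p_{\rm tar}$ and form $y_{ij}=x_i+\sigma\delta_{ij}$ for $j\le M$. The PM loss of Xu et al. (2026) with bandwidth $\gamma>0$ is $1-Z(\mathsf D)$, where
$$
Z(\mathsf D)=\frac1{nM}\sum_{i=1}^n\sum_{j=1}^M\exp\Big(-\frac{\|\mathsf D(y_{ij})-x_i\|^2}{2\gamma^2}\Big).\tag{1}
$$
We allow $M=\infty$, meaning that the average over $j$ is replaced by the expectation over the noise. We write $H(\cdot|\cdot)$ for relative entropy and $\mu(f)=\int f\,d\mu$, and we set $0\cdot\infty=0$.

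### 2.1 Coordinatewise Proximal Denoisers

The sharp results concern $p_{\rm tar}=p^{\otimes d}$ with $p=e^{-V}$. The coordinates may be taken in any orthonormal basis, such as a wavelet basis. Let $g$ be the $\mathcal N(0,\sigma^2)$ density, and let $P(dx,dy)=p(x)g(y-x)\,dx\,dy$ be the law of one coordinate pair.

We parameterize a denoiser by its inverse. Let
$$
\mathcal T=\mathcal T_K=\{T\in C^1(\mathbb R):\ |T(0)|\le K,\ K^{-1}\le T'\le K,\ T'\text{ is }K\text{-Lipschitz}\}.
$$
This set is convex, and it is compact for locally uniform convergence of $T$ and $T'$. The denoiser $\mathsf D_T$ applies $T^{-1}$ to every coordinate. It is the exact proximal map of a separable regularizer with derivative $T-\mathrm{Id}$.

Three maps will appear as limits:

- $T_\star=\mathrm{Id}+\sigma^2V'$, which gives $\mathsf D_\star$;
- $T_{\rm mse}$, which gives $\mathsf D_{\rm mse}$;
- $T_{\rm jko}$, the increasing map that transports $p$ to the density
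$$
q=\arg\min_{\tilde q}\Big\{\frac{W_2^2(p,\tilde q)}{2\sigma^2}+\int\tilde q\log\tilde q\Big\}.\tag{2}
$$

Problem (2) is one step of the scheme of Jordan, Kinderlehrer and Otto (1998). Under Assumption 3.2 below, all three maps lie in $\mathcal T_{K/2}$ for large $K$ (Appendix B). We fix such a $K$, independent of $d$.

The proximal mismatch per coordinate is
$$
\Delta(T)=\big(d^{-1}\,\mathbb E\|\mathsf D_T(Y)-\mathsf D_\star(Y)\|^2\big)^{1/2}.
$$
It does not depend on $d$, is continuous on $\mathcal T$, and vanishes only at $T_\star$.

The error in $T$ also has a direct meaning for reconstruction. Let $f$ be a data-fidelity term and $F_\star=\eta f+R_\star$. At a fixed point $x=\mathsf D_T(x-\eta\nabla f(x))$ of PnP-PGD, the $k$th coordinate of $\nabla F_\star(x)$ equals $T_\star(x_k)-T(x_k)$.

## 3 Theory

We first treat small training sets without assuming independent coordinates. For product priors, we then show that PM is asymptotically least squares under a tilted data distribution. Finally, we determine which tilts can produce the target proximal map.

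### 3.1 Target Prior and Basic Assumptions

**Assumption 3.1 (Lipschitz proximal reference).** The function $\frac12\|x\|^2+R_\star(x)$ is $\Lambda^{-1}$-strongly convex for some $\Lambda\ge1$.

For a learned proximal network, this says that $\mathsf D_\star$ is $\Lambda$-Lipschitz. For a gradient-step denoiser with contractive residual, it holds with $\Lambda=2$.

**Assumption 3.2 (Smooth product prior).** We have $p_{\rm tar}=(e^{-V})^{\otimes d}$ with $V\in C^3(\mathbb R)$. The derivatives $V''$ and $V'''$ are bounded, $\sigma^2V''\ge-\frac14$, and $\liminf_{|x|\to\infty}V''(x)>0$.

This allows nonconvex $V$, and it implies Assumption 3.1 with $\Lambda=4/3$.

### 3.2 Proximal Matching with Few Training Pairs

Call $\widehat{\mathsf D}$ *competitive* if $Z(\widehat{\mathsf D})\ge Z(\mathsf D_{\rm mse})$. Every PM minimizer over a class containing $\mathsf D_{\rm mse}$ is competitive. Let $\omega_{ij}$ be the terms of $Z(\widehat{\mathsf D})$, normalized to sum to one. These are the weights that the PM gradient gives to the training pairs. For a function $v$ of a pair, put $\|v\|_\omega^2=\sum_{ij}\omega_{ij}\|v(x_i,y_{ij})\|^2$.

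**Theorem 3.1 (Collapse to the posterior mean).** *Suppose that Assumption 3.1 holds and $M<\infty$. Fix a finite set $\mathcal D$ of measurable denoisers and $\varepsilon\in(0,\frac12)$. Put*
$$
\ell=\log(2nM|\mathcal D|/\varepsilon),\qquad r^2=8\Lambda\sigma^2\ell .
$$
*With probability at least $1-2\varepsilon$, the following hold simultaneously for all $\gamma>0$.*

*(i) Every competitive $\widehat{\mathsf D}\in\mathcal D$ satisfies $\|\widehat{\mathsf D}-\mathsf D_{\rm mse}\|_\omega\le r$.*

*(ii) If the members of $\mathcal D$ are $\Lambda$-Lipschitz and $p_{\rm tar}$ satisfies a log-Sobolev inequality with constant $s^2$, then every competitive $\widehat{\mathsf D}\in\mathcal D$ satisfies*
$$
\mathbb E_Y\|\widehat{\mathsf D}(Y)-\mathsf D_{\rm mse}(Y)\|^2\le60\Lambda^2(s^2+\sigma^2)\,\ell .
$$

*(iii) If $\mathsf D_\star\in\mathcal D$, then every competitive map $\widehat{\mathsf D}$, in $\mathcal D$ or not, satisfies*
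$$
\big(\|\widehat{\mathsf D}-\mathsf D_\star\|_\omega+A\big)^2\ge A^2+B^2-rB,
$$
*where $A=\|\mathsf D_{\rm mse}(y)-x\|_\omega$ and $B=\|\mathsf D_\star-\mathsf D_{\rm mse}\|_\omega$.*

*Proof.* See Appendix A.1.

Suppose that the posterior mean and mode differ by order $\sqrt d$, with $\Lambda,s,\sigma$ fixed. By (ii), PM cannot reach the mode unless $nM|\mathcal D|$ is exponential in $d$. Part (iii), with $\mathcal D=\{\mathsf D_\star\}$, applies to networks of any size. If $A$ and $B$ are of order $\sqrt d$ and $\log(nM)=o(d)$, it forces a mismatch of order $\sqrt d$ on the weighted training inputs.

### 3.3 Proximal Matching as Tilted Least Squares

From now on, Assumption 3.2 holds. A *design* is a sequence $(n_d,M_d,\gamma_d)$ for which the limits
$$
\alpha=\lim\frac{\log n_d}{d},\qquad\beta=\lim\frac{\log(n_dM_d)}{d},\qquad\gamma=\lim\gamma_d
$$
exist in $[0,\infty]$. When $(\beta,\gamma)=(\infty,0)$, we require $M_d=\infty$. We write $\widehat T_d$ for a minimizer of the PM loss over $\mathcal T$. Our statements hold for all minimizers simultaneously.

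Define
$$
c_T(x,y)=\tfrac12\big(T^{-1}(y)-x\big)^2,\qquad w_T(x)=\log T'(x)-\frac{(T(x)-x)^2}{2\sigma^2}.
$$
For $(\beta,\gamma)\ne(\infty,0)$, the limiting objective is
$$
G(T)=\min\big\{\pi(c_T)+\gamma^2H(\pi|P):\ H(\pi_X|p)\le\alpha,\ H(\pi|P)\le\beta\big\}.\tag{3}
$$
Here $\pi$ ranges over laws on $\mathbb R^2$, and $\pi_X$ is its first marginal. For $(\beta,\gamma)=(\infty,0)$, the limiting objective is
$$
G(T)=\min\big\{H(\mu|p)-\mu(w_T):\ H(\mu|p)\le\alpha\big\}.\tag{4}
$$
Let $\mathcal S(\alpha,\beta,\gamma)$ be the set of minimizers of $G$ over $\mathcal T$.

The optimal laws are explicit. For $h\in(0,\infty]$ and $\theta\in[0,1]$, put
$$
z_{T,h}(x)=\int e^{-c_T(x,y)/h^2}g(y-x)\,dy,\qquad d\pi_{T,h,\theta}\propto z_{T,h}(x)^{\theta-1}e^{-c_T(x,y)/h^2}\,dP.\tag{5}
$$
In particular, $\pi_{T,\infty,\theta}=P$. Let $\pi_{T,0,\theta}$ be the law of $(X,T(X))$ when $X$ has density proportional to $pe^{\theta w_T}$.

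**Lemma 3.1 (Optimal tilt).** *The minimum in (3) is attained at some $\pi_{T,h,\theta}$ with $h\ge\gamma$ and $h>0$. The minimum in (4) is attained at the first marginal of some $\pi_{T,0,\theta}$.*

**Lemma 3.2 (Limit of the empirical minimizers).** *For every design, $\mathcal S(\alpha,\beta,\gamma)$ is nonempty and compact. Each of its neighborhoods contains $\widehat T_d$ with probability tending to one.*

*Proof.* See Appendix A.3 for both lemmas.

A shortage of training pairs raises the effective bandwidth $h$ above $\gamma$. A shortage of clean images makes $\theta<1$, which reweights the prior.

### 3.4 The Sample Threshold

Define a probability density and a constant by
$$
\mu_\star(x)\propto p(x)\big(1+\sigma^2V''(x)\big)e^{-\sigma^2V'(x)^2/2},\qquad\alpha_\star=H(\mu_\star|p).\tag{6}
$$
The ratio $\mu_\star/p$ is bounded and tends to zero at infinity, so $0<\alpha_\star<\infty$.

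We must rule out a tuning of $h$ and $\theta$ in which the two errors cancel. This uses a characterization of the Gaussian distribution.

**Lemma 3.3 (Mean equals mode only for Gaussians).** *Let $W\in C^2(\mathbb R)$ satisfy $0<\inf W''\le\sup W''<\infty$. If the density proportional to $e^{W'(u)x-W(x)}$ has mean $u$ for every $u\in\mathbb R$, then $W$ is quadratic.*

*Proof.* See Appendix A.4.

**Lemma 3.4 (No cancellation).** *Suppose that $V$ is not quadratic. If $T_k\in\mathcal S(\alpha_k,\beta_k,\gamma_k)$ and $T_k\to T_\star$, then $\gamma_k\to0$, $\beta_k\to\infty$ and $\liminf\alpha_k\ge\alpha_\star$.*

*Proof.* See Appendix A.5.

**Theorem 3.2 (Sharp threshold for proximal matching).** *Suppose that Assumption 3.2 holds and $p$ is not Gaussian. Consider any design.*

*(i) If $\gamma=0$, $\beta=\infty$ and $\alpha\ge\alpha_\star$, then $\Delta(\widehat T_d)\to0$ in probability.*

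*(ii) In every other case, there is $c>0$ such that $\mathbb P(\Delta(\widehat T_d)\ge c)\to1$.*

*(iii) Fix $\alpha_0<\alpha_\star$, $\beta_0<\infty$ and $\gamma_0>0$. A single $c>0$ serves all designs with $\alpha\le\alpha_0$, or $\beta\le\beta_0$, or $\gamma\ge\gamma_0$.*

*Proof.* See Appendix A.6.

Below the threshold, therefore, tuning the bandwidth and the number of noise draws leaves a fixed mismatch per coordinate.

For $p=\mathcal N(0,s^2)$ and $\kappa=\sigma^2/s^2$, formula (6) gives
$$
\alpha_\star=\tfrac12\Big[\log(1+\kappa)-\frac{\kappa}{1+\kappa}\Big].
$$
By continuity, $\alpha_\star>0.096$ when $\sigma=1$ and $V(x)=x^2/2+\epsilon\cos x+\text{const}$ with small $\epsilon\neq0$. For scale, $e^{\alpha_\star d}$ then exceeds $10^{2000}$ at $d=3\cdot128^2$.

## 4 Few-Shot Adaptation

### 4.1 Few-Shot Targets of Proximal Matching

Two limits below the threshold can be identified exactly. Gaussian priors are allowed in this section.

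**Theorem 4.1 (Few-shot targets).** *Suppose that Assumption 3.2 holds, and consider any design.*

*(i) If $\log(n_dM_d)=o(d)$, or if $\gamma_d\to\infty$, then $\widehat T_d\to T_{\rm mse}$ in probability.*

*(ii) If $\log n_d=o(d)$, $M_d=\infty$ and $\gamma_d\to0$, then $\widehat T_d\to T_{\rm jko}$ in probability.*

*(iii) With $I=\int V'^2p$ the Fisher information of $p$,*
$$
\|T_{\rm jko}-\mathrm{Id}\|_{L^2(p)}\le\frac{2}{1+\sqrt{1+4\sigma^2I}}\;\|T_\star-\mathrm{Id}\|_{L^2(p)},\tag{7}
$$
*with equality for Gaussian $p$. In particular, $T_{\rm jko}\ne T_\star$.*

*Proof.* See Appendix A.7.

The condition $\gamma_d\to\infty$ covers bandwidths proportional to $\sqrt d$, the normalization used by Fang et al. (2025). In that regime the limit is the posterior mean, whatever the sample size.

The intended map and the map in (ii) satisfy
$$
T_\star=\mathrm{Id}-\sigma^2(\log p)',\qquad T_{\rm jko}=\mathrm{Id}-\sigma^2(\log q)'\circ T_{\rm jko}.\tag{8}
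$$
They are the explicit and implicit Euler steps of the heat equation in transport form. By (7), the implicit step always gives a weaker regularizer. This happens even for Gaussian priors, for which MSE training recovers the proximal map.

### 4.2 Coordinatewise Adaptation

One image already contains enough information to identify $T_\star$. To use it, move the sum over coordinates outside the exponential:
$$
\mathcal L_{\rm loc}(T)=1-\frac1d\sum_{k=1}^d\exp\Big(-\frac{(T^{-1}(y_k)-x_k)^2}{2\gamma_d^2}\Big).
$$

**Proposition 4.1 (One image suffices).** *Under Assumption 3.2, there is a sequence $\gamma_d\to0$ such that the minimizers of $\mathcal L_{\rm loc}$ over $\mathcal T$, computed from one pair $(x,y)$, converge to $T_\star$ in probability.*

*Proof.* See Appendix A.8.

This remedy relies on independent coordinates. For dependent priors, score matching (Hyvärinen, 2005) is a natural alternative.

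## 5 Conclusion

The population guarantee for proximal matching does not describe its few-shot behavior. For smooth non-Gaussian product priors, the guarantee takes effect at $e^{\alpha_\star d}$ images. With few images, PM learns the posterior mean when the noise draws are also few. It learns an implicit heat step when they are unlimited and the bandwidth vanishes.

The sharp threshold is proved only for product priors. Our designs also omit the case in which $\gamma_d\to0$ while $n_dM_d$ is finite but superexponential. The results concern global minimizers and do not contradict the gains measured by Xu et al. (2026). They show that such gains cannot be attributed to the population target of PM without a further argument. Extending the threshold to Markov random fields and to early-stopped training remains open.

## Appendix A Proofs

From A.2 onward, constants $C$ depend only on $V,\sigma,K$ and may change from line to line.

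### A.1 Proof of Theorem 3.1

We use the following standard facts (Ledoux, 2001, Chapter 5). The log-Sobolev inequality with constant $v$ reads $\operatorname{Ent}(f^2)\le2v\,\mathbb E\|\nabla f\|^2$. It holds for $v^{-1}$-strongly log-concave laws, and constants add under convolution. It implies that a 1-Lipschitz function has variance at most $v$, and that each tail about its mean is at most $e^{-t^2/2v}$.

Given $Y$, the law of $X$ is $(\Lambda\sigma^2)^{-1}$-strongly log-concave. Put $e_{\mathsf D}(y)=\|\mathsf D(y)-\mathsf D_{\rm mse}(y)\|$. Then
$$
\|\mathsf D(y)-x\|^2-\|\mathsf D_{\rm mse}(y)-x\|^2=e_{\mathsf D}(y)^2-2\langle\mathsf D(y)-\mathsf D_{\rm mse}(y),\,x-\mathsf D_{\rm mse}(y)\rangle .
$$
Apply the tail bound conditionally on $y$ with $t=r/2$, and take a union bound. With probability at least $1-\varepsilon$, for all $\mathsf D\in\mathcal D$ and all $i,j$,
$$
\|\mathsf D(y_{ij})-x_i\|^2\ge\|\mathsf D_{\rm mse}(y_{ij})-x_i\|^2+e_{\mathsf D}(y_{ij})^2-r\,e_{\mathsf D}(y_{ij}).
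$$
On this event, for any probability weights $\omega$,
$$
\|\mathsf D(y)-x\|_\omega^2\ge A^2+\|e_{\mathsf D}\|_\omega^2-r\|e_{\mathsf D}\|_\omega.\tag{9}
$$
For competitive $\widehat{\mathsf D}$, Jensen's inequality gives
$$
1\ge\frac{Z(\mathsf D_{\rm mse})}{Z(\widehat{\mathsf D})}\ge\exp\Big(\frac{\|\widehat{\mathsf D}(y)-x\|_\omega^2-A^2}{2\gamma^2}\Big),
$$
so $\|\widehat{\mathsf D}(y)-x\|_\omega\le A$. Taking $\mathsf D=\widehat{\mathsf D}$ in (9) proves (i). Taking $\mathsf D=\mathsf D_\star$ and using the triangle inequality proves (iii).

For (ii), note that $\nabla\mathsf D_{\rm mse}=\operatorname{Cov}(X|Y)/\sigma^2\preceq\Lambda I$, so $e_{\mathsf D}$ is $2\Lambda$-Lipschitz. Put $L=\Lambda\sqrt{s^2+\sigma^2}$. Outside a further event of probability at most $\varepsilon$,
$$
\mathbb E e_{\mathsf D}(Y)\le\min_{ij}e_{\mathsf D}(y_{ij})+2L\sqrt{2\ell}\qquad\text{for all }\mathsf D\in\mathcal D.
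$$
For $\widehat{\mathsf D}$, the minimum is at most $r\le L\sqrt{8\ell}$ by (i). The standard deviation of $e_{\mathsf D}(Y)$ is at most $2L$, and $\ell>1$. Hence $\mathbb E_Y e_{\widehat{\mathsf D}}^2\le(2+4\sqrt2)^2L^2\ell\le60L^2\ell$. ∎

### A.2 Continuity of the Tilted Laws

Put $\bar z_{T,h}=z_{T,h}/\min(h,1)$ for $h>0$, and $\bar z_{T,0}=e^{w_T}/\sigma$.

**Lemma A.1.** *For each $x$, the function $\bar z_{T,h}(x)$ is continuous on $\mathcal T\times[0,\infty]$, and $C^{-1}e^{-Cx^2}\le\bar z_{T,h}(x)\le C$. The laws $\pi_{T,h,\theta}$ are weakly continuous on $\mathcal T\times[0,\infty]\times[0,1]$ and have uniformly bounded fourth moments.*

*Proof.* For $h\le1$, the substitution $y=T(x+hv)$ gives
$$
\bar z_{T,h}(x)=\int g\big(T(x+hv)-x\big)\,T'(x+hv)\,e^{-v^2/2}\,dv.
$$
This formula also holds at $h=0$. It gives the upper bound, and restricting to $|v|\le1$ gives the lower bound. For $h\ge1$, use $z_{T,1}\le z_{T,h}\le1$.

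Apply dominated convergence in $v$ for $h\le1$, and in $y$ for $h\ge1$. This proves continuity of $\bar z$ and of the conditional law of $Y$ given $X=x$. The first marginal is proportional to $p\bar z^\theta$, so it is at most $Cp$. Weak continuity follows.

Finally, take $v$ as above if $h\le1$, and $v=(Y-x)/\sigma$ otherwise. Its conditional density is at most $Ce^{Cx^2}e^{-v^2/2}$. Therefore $\mathbb P(|v|>t\mid x)\le\min(1,Ce^{Cx^2-t^2/2})$, and $\mathbb E[Y^4\mid x]\le C(1+x^4)$. ∎

### A.3 Proofs of Lemmas 3.1 and 3.2

The argument combines the usual moment method for random energy models with the consistency proof of Wald (1949). We drop the index $d$ from $n$ and $M$.

**A common formulation.** For costs $c_d(T;x,y)$, define
$$
\Phi_d(T)=-\frac{\gamma_d^2}{d}\log\Big[\frac1{nM}\sum_{i,j}\exp\Big(-\gamma_d^{-2}\sum_{k=1}^dc_d(T;x_{ik},y_{ijk})\Big)\Big].
$$
If $(\beta,\gamma)\ne(\infty,0)$, PM minimizes $\Phi_d$ with $c_d=c=c_T$.

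If $M=\infty$ and $\gamma_d\to0$, then $Z(\mathsf D_T)=n^{-1}\sum_i\prod_kz_{T,\gamma_d}(x_{ik})$. In this case set
$$
c_d=\log K-\log\big(\sigma\bar z_{T,\gamma_d}(x)\big),\qquad c=\log K-w_T(x).
$$
PM then minimizes the function $\Phi_d$ formed with these costs and the auxiliary design $(n,1,1)$. For this cost and design, (3) equals (4) plus $\log K$.

It therefore suffices to study (3) with $(\beta,\gamma)\ne(\infty,0)$ and either cost. In both cases $0\le c_d\le C(1+x^2+y^2)$ for large $d$, and $c$ is continuous. Moreover, $c_d(S;x,y)\to c(T;x,y)$ as $d\to\infty$ and $S\to T$. For the second cost, these facts come from Lemma A.1 and its proof.

**The optimal law.** If $\beta=0$ or $\gamma=\infty$, then $\pi=P$ is optimal, and we take $h=\infty$.

Suppose that $\beta>0$ and $\gamma<\infty$. A minimizer exists, because entropy sublevel sets are weakly compact and all the functionals are lower semicontinuous. We work on the convex set $\{H(\pi|P)<\infty\}$. There $\pi(c)$ is finite, since $P$ has Gaussian tails. Drop each constraint whose right side is infinite. If $\alpha=0$, restrict the set to $\pi_X=p$ and drop the first constraint. The remaining constraints hold strictly at $P$.

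By convex duality under Slater's condition (Luenberger, 1969, §8.3), there are $\lambda_1,\lambda_2\ge0$, zero for dropped constraints, such that the optimal law minimizes
$$
\pi(c)+h^2H(\pi|P)+\lambda_1H(\pi_X|p)-\lambda_1\alpha-\lambda_2\beta,\qquad h^2=\gamma^2+\lambda_2,
$$
and the minimum equals $G(T)$.

We have $h>0$. Otherwise $\gamma=0$, so $c=c_T$. Taking $X\sim p$ and $Y=T(X+\epsilon\delta)$ with $\epsilon\to0$ would then give $G(T)\le0$. This is impossible, because the optimal law is absolutely continuous.

Put $z(x)=\int e^{-c/h^2}g(y-x)\,dy$. Use the chain rule for entropy and the Gibbs variational principle. The optimal conditional density of $Y$ is $z^{-1}e^{-c/h^2}g(y-x)$. The optimal first marginal is proportional to $pz^\theta$, with $\theta=h^2/(h^2+\lambda_1)$. The value is
$$
G(T)=-\frac{h^2}{\theta}\big[\log p(z^\theta)+(1-\theta)\alpha\big]-(h^2-\gamma^2)\beta.\tag{10}
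$$
When $\alpha=0$, take $\theta=0$ and read (10) as its limit for $\theta\downarrow0$. For the second cost, $z^\theta\propto e^{\theta w_T/h^2}$ with $h\ge1$. This proves Lemma 3.1.

**Upper bound at a point.** We claim that for each $T$ and $\epsilon>0$,
$$
\mathbb P\big(\Phi_d(T)\le G(T)+\epsilon\big)\to1.\tag{11}
$$
If $\beta=0$ or $\gamma=\infty$, Jensen's inequality bounds $\Phi_d(T)$ by the empirical mean of $c_d$. This mean tends to $P(c)=G(T)$.

Otherwise, mix the optimal law with a small multiple of $P$. By convexity, we obtain a law $\pi$ whose objective value is at most $G(T)+\epsilon/2$ and which satisfies $H_2:=H(\pi|P)<\beta$. In addition, either $H_1:=H(\pi_X|p)<\alpha$ or $\pi_X=p$.

Let $\varrho=d\pi^{\otimes d}/dP^{\otimes d}$ and $\varrho_1=d\pi_X^{\otimes d}/dp^{\otimes d}$. For small $t>0$, let $E_d$ be the set of pairs on which
$$
\frac1d\sum_kc_d\le\pi(c)+t,\qquad\varrho\le e^{d(H_2+t)},\qquad\varrho_1\le e^{d(H_1+t)}.
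$$
Put $N_d=(nM)^{-1}\sum_{ij}(\varrho\mathbf 1_{E_d})(x_i,y_{ij})$. By the law of large numbers, $\mathbb EN_d=\pi^{\otimes d}(E_d)\to1$. Also,
$$
\operatorname{Var}N_d\le\frac1n\operatorname{Var}\big(\mathbb E[\varrho\mathbf 1_{E_d}\mid x]\big)+\frac{e^{d(H_2+t)}}{nM}.
$$
The second term tends to zero. If $H_1<\alpha$, the first is at most $e^{d(H_1+t)}/n\to0$. If $\pi_X=p$, the conditional expectation lies in $[0,1]$ and its mean tends to one, so its variance tends to zero. Thus $N_d\to1$ in probability. Finally,
$$
\Phi_d(T)\le\pi(c)+t+\gamma_d^2(H_2+t)-\gamma_d^2d^{-1}\log N_d,
$$
which proves (11).

**Lower bound near a point.** We claim that for each $T$ and $\epsilon>0$, there is a neighborhood $\mathcal U$ of $T$ such that
$$
\mathbb P\big(\inf\nolimits_{\mathcal U}\Phi_d\ge G(T)-\epsilon\big)\to1.\tag{12}
$$
Let $\underline c=\inf\{c_d(S;\cdot):S\in\mathcal U,\ d\ge d_0\}$. Let $\overline Z$ be the average inside the logarithm in $\Phi_d$, with $\underline c$ in place of $c_d$. Take $h_d\ge\gamma_d$ and $\theta\in(0,1]$, and put
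$$
\tau=\gamma_d^2/h_d^2,\qquad\overline z(x)=\int e^{-\underline c/h_d^2}g(y-x)\,dy.
$$
Apply subadditivity of $s\mapsto s^\tau$ to the double sum, and then subadditivity of $s\mapsto s^\theta$ to the sum over $i$. Jensen's inequality conditional on $x_i$ gives
$$
\mathbb E\,\overline Z^{\theta\tau}\le n^{1-\theta}(nM)^{\theta(1-\tau)}\,p(\overline z^{\,\theta})^d.
$$
This also holds for $M=\infty$ when $\tau=1$. By Markov's inequality, with probability at least $1-1/d$,
$$
\inf_{\mathcal U}\Phi_d\ge-\frac{h_d^2}{\theta}\Big[\log p(\overline z^{\,\theta})+(1-\theta)\frac{\log n}d+\frac{\log d}d\Big]-(h_d^2-\gamma_d^2)\frac{\log(nM)}d.\tag{13}
$$

Suppose that $\beta>0$ and $\gamma<\infty$, and take $h,\theta$ from (10). If $\alpha=0$, use a small positive $\theta$ instead. Put $h_d=\gamma_d$ if $h=\gamma$, and $h_d=h$ otherwise. Infinite exponents cause no difficulty, since $h=\gamma$ when $\beta=\infty$ and $\theta=1$ when $\alpha=\infty$. As $\mathcal U$ shrinks and $d_0$ grows, $\underline c$ increases to $c(T;\cdot)$. By dominated convergence, the limit of the right side of (13) can be made arbitrarily close to (10).

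If $\beta=0$ and $\gamma<\infty$, take $\theta=1$ and a large fixed $h$, and use $-h^2\log P(e^{-c/h^2})\to P(c)$ as $h\to\infty$. If $\gamma=\infty$, first replace $\gamma_d$ by $h$. This can only decrease $\Phi_d$, by the power-mean inequality, and the same argument applies. This proves (12).

Together, (11) and (12) show that $G$ is lower semicontinuous. Hence $\mathcal S$ is nonempty and compact. Outside an open neighborhood of $\mathcal S$, the function $G$ exceeds its minimum by a fixed amount. Cover this compact complement by finitely many neighborhoods from (12), and apply (11) at a point of $\mathcal S$. This proves Lemma 3.2. ∎

### A.4 Proof of Lemma 3.3

Write $\mathbb E_u$ for expectation under the given density. Differentiating $\mathbb E_uX=u$ gives $\operatorname{Var}_uX=1/W''(u)$. Integration by parts gives
$$
\mathbb E_u\big[(X-u)(W'(X)-W'(u))\big]=1,\qquad\mathbb E_u\big(W'(X)-W'(u)\big)^2=\mathbb E_uW''(X).
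$$
By the Cauchy–Schwarz inequality,
$$
W''(u)\le\mathbb E_uW''(X).\tag{14}
$$

We finish with a maximum principle, using a standard Lyapunov function for recurrence. The variances are bounded below. The third absolute central moments are bounded above, because the density is at most a fixed Gaussian function of $x-u$. For a suitable $C_0$ and all real $s$,
$$
|1+s|^{1/2}\le1+s/2-s^2/8+C_0|s|^3.
$$
Taking $s=(X-u)/u$ shows that there is $R$ with $\mathbb E_u|X|^{1/2}<|u|^{1/2}$ whenever $|u|\ge R$.

For $\epsilon>0$, the function $W''(u)-\epsilon|u|^{1/2}$ attains its maximum. By (14) and the last inequality, it does so in $[-R,R]$. Letting $\epsilon\to0$ shows that $W''$ attains its supremum. Apply (14) at a maximizer. Since the density is everywhere positive, $W''$ is constant. ∎

### A.5 Proof of Lemma 3.4

**Optimality conditions.** Let $T\in\mathcal S(\alpha,\beta,\gamma)$, take $\pi=\pi_{T,h,\theta}$ from Lemma 3.1, and put $U=T^{-1}(Y)$. In all cases,
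$$
\gamma\le h,\qquad H(\pi_X|p)\le\alpha,\qquad H(\pi|P)\le\beta.\tag{15}
$$
Let $S\in\mathcal T$ and $\xi=S-T$. The constraints in (3) do not involve $T$. Hence, if $h>0$, the map $T$ minimizes $S\mapsto\pi(c_S)$ with $\pi$ held fixed. The derivative of $(T+t\xi)^{-1}(Y)$ at $t=0$ is $-\xi(U)/T'(U)$. Therefore
$$
\mathbb E_\pi\Big[(X-U)\frac{\xi(U)}{T'(U)}\Big]\ge0.\tag{16}
$$
For $0<h<\infty$, the conditional density of $U$ given $X=x$ is proportional to $g(T(u)-x)T'(u)e^{-(u-x)^2/2h^2}$. Integrating (16) by parts in $u$ and dividing by $h^2$ gives
$$
\mathbb E_\pi\Big[\frac{\xi(U)(Y-X)}{\sigma^2}-\frac{\xi'(U)}{T'(U)}\Big]\ge0.\tag{17}
$$
For $h=0$, inequality (17) is the first-order condition for (4), so it holds then too.

Now consider $T_k\to T_\star$, with parameters $(h_k,\theta_k)$. It suffices to prove the conclusion along any subsequence on which $(h_k,\theta_k)\to(h,\theta)\in[0,\infty]\times[0,1]$.

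For $\xi\in C_c^\infty$, both maps $T_\star\pm t\xi$ lie in $\mathcal T$ when $t$ is small. Use them as $S$. The integrands in (16) and (17) converge locally uniformly and have uniformly quadratic growth, so Lemma A.1 allows passage to the limit. At $T=T_\star$ and $\pi=\pi_{T_\star,h,\theta}$, we obtain equality in (16) if $h>0$, and equality in (17) if $h=0$, for every $\xi\in C_c^\infty$.

**The case $h>0$ is impossible.** Put
$$
W(x)=V(x)+\tfrac12(\sigma^{-2}+h^{-2})x^2,\qquad B_W(x,u)=W(x)-W(u)-W'(u)(x-u),
$$
and write $z=z_{T_\star,h}$. Expanding $(T_\star(u)-x)^2$ shows that the density of $(X,U)$ is proportional to
$$
\mu_\star(u)\,z(x)^{\theta-1}e^{-B_W(x,u)}.
$$
Define $m(u)=\int z(x)^{\theta-1}e^{-B_W(x,u)}dx$. Up to a positive $C^1$ factor, this is a Laplace transform evaluated at $W'(u)$. It is finite almost everywhere, hence finite and $C^1$ everywhere.

Since $\partial_uB_W=-W''(u)(x-u)$, equality in (16) says that $m'=0$. Thus $m$ is constant.

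Suppose that $h<\infty$ and $\theta<1$. We have
$$
|T_\star^{-1}(x+\sigma\delta)-x|\ge|\sigma\delta-\sigma^2V'(x)|/K,
$$
and $|V'(x)|\to\infty$ as $|x|\to\infty$. Hence $z(x)\to0$. Since $B_W$ is bounded on $|x-u|\le1$, it follows that $m(u)\to\infty$ as $|u|\to\infty$. This is a contradiction.

Otherwise $z^{\theta-1}\equiv1$, and $m'=0$ is the hypothesis of Lemma 3.3. Then $V$ is quadratic, which is again a contradiction.

**The case $h=0$.** Here $U=X$ and $Y-X=\sigma^2V'(X)$. Let $\mu$ be the density of $X$. Equality in (17) reads
$$
\int\big(\xi V'-\xi'/T_\star'\big)\mu=0\qquad\text{for all }\xi\in C_c^\infty.
$$
Thus $\nu=\mu/T_\star'$ solves $\nu'=-V'T_\star'\nu=-(V+\sigma^2V'^2/2)'\nu$. It follows that $\mu=\mu_\star$.

The limit law $\pi$ is supported on a curve, so $H(\pi|P)=\infty$. By (15) and lower semicontinuity of entropy, $\gamma_k\to0$, $\beta_k\to\infty$ and $\liminf\alpha_k\ge H(\mu_\star|p)$. ∎

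### A.6 Proof of Theorem 3.2

The substitution $y=T(x)$ gives
$$
p(e^{w_T})=\int\exp\Big(-V(T^{-1}(y))-\frac{(y-T^{-1}(y))^2}{2\sigma^2}\Big)dy.\tag{18}
$$
For each $y$, the exponent is uniquely maximized when $T^{-1}(y)=T_\star^{-1}(y)$. Hence $T_\star$ is the unique maximizer of (18).

By the Gibbs variational principle, the objective (4) satisfies $G(T)\ge-\log p(e^{w_T})$. If $\alpha\ge\alpha_\star$, then $\mu_\star\propto pe^{w_{T_\star}}$ is feasible, and equality holds at $T_\star$. Thus $\mathcal S(\alpha,\infty,0)=\{T_\star\}$, and Lemma 3.2 proves (i).

Let $2c$ be the infimum of $\Delta$ over all the sets $\mathcal S(\alpha,\beta,\gamma)$ in (iii). If $c=0$, compactness gives a sequence of their elements converging to $T_\star$, contrary to Lemma 3.4. So $c>0$, and Lemma 3.2 proves (iii). Every design in (ii) is covered by (iii) for suitable $\alpha_0,\beta_0,\gamma_0$. ∎

### A.7 Proof of Theorem 4.1

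In case (i), $G(T)=P(c_T)$, whose unique minimizer is $T_{\rm mse}$. In case (ii), $G(T)=-p(w_T)$, whose unique minimizer is $T_{\rm jko}$ by Proposition B.1. Both claims follow from Lemma 3.2.

For (iii), put $v=T_{\rm jko}-\mathrm{Id}$ and
$$
a=\|v\|_{L^2(p)}/\sigma,\qquad a_\star=\|T_\star-\mathrm{Id}\|_{L^2(p)}/\sigma=\sigma\sqrt I.
$$
Multiply (19) below by $v$ and integrate by parts. Jensen's inequality then gives
$$
a^2=p\Big(\frac{v'}{1+v'}\Big)\le\frac{p(v')}{1+p(v')}.
$$
Also, $p(v')=p(vV')\le aa_\star$. Hence $a+a_\star a^2\le a_\star$, which is (7).

For Gaussian $p$ with mean $x_0$, equation (19) is solved by $T(x)=x_0+t(x-x_0)$, where $t>1$ and $t(t-1)=\sigma^2I$. This gives equality in (7). ∎

### A.8 Proof of Proposition 4.1

Fix a bandwidth $\gamma>0$. The summands of $\mathcal L_{\rm loc}$ are independent, bounded and continuous on the compact set $\mathcal T$. By the uniform law of large numbers, $\mathcal L_{\rm loc}(T)\to1-p(z_{T,\gamma})$ uniformly, in probability.

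By Lemma A.1, $\sigma p(z_{T,\gamma})/\gamma\to p(e^{w_T})$ uniformly on $\mathcal T$ as $\gamma\to0$. By (18), this continuous limit has the unique maximizer $T_\star$. Thus, for any neighborhood of $T_\star$ and any sufficiently small fixed $\gamma$, the empirical minimizers lie in that neighborhood with probability tending to one. A diagonal choice of $\gamma_d$ completes the proof. ∎

## Appendix B Characterizations of the Limiting Denoisers

Assumption 3.2 gives $T_\star\in\mathcal T_{K/2}$ for large $K$.

The scalar posterior potential has second derivative between two positive constants. Its variance is therefore bounded above and below, and its third central moment is bounded. Up to powers of $\sigma$, these are the first two derivatives of the posterior mean. Hence $T_{\rm mse}\in\mathcal T_{K/2}$ for large $K$.

**Proposition B.1 (The implicit heat step).** *Under Assumption 3.2 and for large $K$, there is $T\in\mathcal T_{K/2}$ with*
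$$
(p/T')'=-p\,(T-\mathrm{Id})/\sigma^2.\tag{19}
$$
*Any such $T$ is the unique minimizer of $-p(w_S)$ over $S\in\mathcal T$. It transports $p$ to the unique solution of (2), and it satisfies (8).*

*Proof.* Consider the equation
$$
b''-V'b'=\Gamma(x,b),\qquad\Gamma(x,b)=V''(x)\,b-\frac{1/b-1}{\sigma^2}.
$$
A small constant $b_->0$ satisfies $\Gamma(x,b_-)\le0$. Also $\Gamma(x,2)\ge0$, because $\sigma^2V''\ge-\frac14$. These constants are ordered lower and upper solutions. Since the equation is linear in $b'$, the Dirichlet problem on $[-R,R]$ with boundary values $1$ has a solution between them (De Coster and Habets, 2006). The equation bounds $b'$ and $b''$ locally, uniformly in $R$. A diagonal limit gives a solution on $\mathbb R$ with $b_-\le b\le2$.

We have $(pb')'=p\Gamma$ with $\Gamma$ bounded, so $pb'$ has limits at $\pm\infty$. Both limits vanish, since otherwise $b$ would be unbounded. Therefore
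$$
|b'(x)|\le\frac{\sup|\Gamma|}{p(x)}\min\Big(\int_{-\infty}^xp,\ \int_x^\infty p\Big).
$$
The right side is bounded because $V'(x)\to\pm\infty$ as $x\to\pm\infty$.

Put $T=\mathrm{Id}+\sigma^2(V'b-b')$. The equation for $b$ gives $T'=1/b$. Hence $T\in\mathcal T_{K/2}$ for large $K$, and (19) holds.

For $S\in\mathcal T$, concavity of the logarithm gives
$$
p(w_T)-p(w_S)\ge\frac{\|S-T\|^2_{L^2(p)}}{2\sigma^2}+\int\Big[\frac{(T-\mathrm{Id})(S-T)}{\sigma^2}-\frac{S'-T'}{T'}\Big]p.\tag{20}
$$
The integral vanishes by (19). This proves minimality and uniqueness.

Now let $\tilde q$ be any density with finite objective in (2), and let $S$ be the increasing map transporting $p$ to $\tilde q$. Let $S'$ denote its almost-everywhere derivative. The identity $p=(\tilde q\circ S)S'$ holds almost everywhere (McCann, 1997), so the objective equals $\int p\log p-p(w_S)$. Inequality (20) still holds. Its integral is nonnegative by (19), because $S'\,dx\le dS$. The boundary terms in this integration by parts vanish along suitable sequences, since $p|S-T|$ is integrable. Thus $T$ transports $p$ to the unique solution $q$ of (2).

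Finally, differentiating $q\circ T=p/T'$ and using (19) gives (8). ∎
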